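# Safe Reinforcement Learning with Linear Action Values: Minimax Regret and Hard Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) under unknown instantaneous hard constraints, when no safe action is known in advance. Earlier guarantees for this problem assume a linear MDP and leave gaps in the dimension $d$ and the horizon $H$. We assume only that the action-value function of every policy is linear in known features. Over $K$ episodes with adversarial initial states, our algorithm CAVE has regret $\tilde O(d\sqrt{H^3K})$ plus an additive term polynomial in $d$, $H$ and the information gain $\gamma_K$ of the cost kernel. Its hard constraint violation is $\tilde O(H\gamma_K\sqrt K)$, which is $\tilde O(dH\sqrt K)$ for linear costs. For linear costs and large $K$, both bounds are minimax optimal in $d$, $H$ and $K$ up to logarithms. The regret bound is also new without constraints: linearly $Q^\pi$-realizable MDPs have the same minimax rate as linear MDPs, and the leading term of their sample complexity drops from $d^7H^{10}/\varepsilon^2$ to $d^2H^3/\varepsilon^2$ episodes. These results are statistical, and CAVE does not run in polynomial time.

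## 1 Introduction

An agent that controls a vehicle or a treatment plan must respect safety requirements at every step, and a dangerous action cannot be offset by a careful one later. RL with instantaneous hard constraints models this with an unknown cost $g_h(x,a)$ that should never be positive. The learner is charged the hard violation $\sum_{k,h}[g_h(x_h^k,a_h^k)]_+$.

Wei, Liu and Ying (2024) showed that such problems can be learned without a known safe action, by exploring aggressively under a rectified penalty. Their work raises two questions. What are the optimal rates in $d$ and $H$? Can the assumption of linear transitions be removed?

We answer both in the model where every policy has a linear action-value function. This model strictly contains linear MDPs. It suits instantaneous constraints because it is preserved when actions are forbidden, which is not true of Bellman completeness. Its difficulty is that the Bellman backup of an optimistic value function need not be linear, so the usual analysis of least-squares value iteration fails.

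| Algorithm | Model | Regret | Hard violation |
|---|---|---|---|
| LSVI-AE (Wei et al. 2024) | linear MDP | $\sqrt{d^3H^4K}$ | $H\gamma_K\sqrt K$ |
| LSVI-UCB++ (He et al. 2023) | linear MDP | $d\sqrt{H^3K}$ | no constraints |
| SkippyEleanor (Weisz et al. 2023) | linear $Q^\pi$ | PAC bound of $d^7H^{10}/\varepsilon^2$ episodes | no constraints |
| **This paper (CAVE)** | linear $Q^\pi$ | $d\sqrt{H^3K}$ | $H\gamma_K\sqrt K$ |
| Lower bound | linear MDP, linear costs | $d\sqrt{H^3K}$ | $dH\sqrt K$ |

*Table 1: Leading terms, without logarithms. For linear costs $\gamma_K=\tilde O(d)$. Only the first two algorithms run in polynomial time.*

Our contributions are as follows.

- **Minimax regret without linear transitions.** We give a test that controls the Bellman residuals of optimistic hypotheses even when their backups are nonlinear. The test uses the determinant of a matrix that is stretched after every episode. Its cost scales with the variance of the value function, which yields the rate $d\sqrt{H^3K}$.
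- **Optimal violation at the same time.** The variance analysis needs a moderate penalty, while small violation needs a large one. CAVE starts with a moderate penalty and banks the extra reward earned by actions known to be unsafe. If the bank fills, it pays for a second phase with a large penalty.
- **Lower bounds.** Both rates are tight. Safe RL becomes exponentially hard if our realizability assumption is replaced by Bellman completeness, or if some states have no safe action.

### 1.1 Related Work

Amani et al. (2021) and Shi et al. (2023) obtain zero violation in linear models, given known safe actions or a known safe subgraph. Zuo et al. (2026) study instance-dependent regret under step-wise constraints. For cumulative constraints in linear MDPs, Zhou (2026) obtains strong regret and violation $\tilde O(d^{5/2}H^2\sqrt K)$ without strict feasibility. Without constraints, the minimax rate of linear MDPs is due to He et al. (2023) and Agarwal et al. (2023), with the lower bound of Zhou et al. (2021).

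Linear $Q^\pi$-realizability was studied with simulators by Du et al. (2020), Lattimore et al. (2020) and Yin et al. (2022). The closest work is Weisz et al. (2023), who proved online learnability with $\tilde O(H^{11}d^7/\varepsilon^2)$ steps and also allow misspecification. Mhammedi (2024) gave an oracle-efficient algorithm. Ke et al. (2026) gave an efficient algorithm for deterministic transitions.

We use two ideas of Weisz et al. (2023): values lying between action values can be realized by randomized policies, and failures of linearity can shrink an ellipsoid around the true parameter. The rectified penalty comes from Wei et al. (2024). Our first test combines the confidence sets of Zanette et al. (2020) with the multi-scale weighted regression of Zhao et al. (2023). Our second test is a stochastic, damped form of space dilation (Shor 1970). Splitting the noise into a fixed part and a small adaptive part follows Azar et al. (2017).

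## 2 Problem Formulation

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and a horizon $H$. The transition kernels $\mathbb P_h$, the deterministic rewards $r_h\in[0,1]$ and the costs $g_h\in[-1,1]$ are unknown. We write $z=(x,a)$ and $t_+=\max\{t,0\}$. Policies are Markov and may be randomized. Their values satisfy
$$Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\qquad V_h^\pi(x)=\sum_a\pi_h(a|x)Q_h^\pi(x,a),\qquad V^\pi_{H+1}=0.$$

In episode $k$ the learner picks a policy $\pi^k$, and an adaptive adversary picks $x_1^k$. After playing $z_h^k=(x_h^k,a_h^k)$, the learner observes the reward, the next state, and $g_h(z_h^k)$ plus conditionally centered $1$-sub-Gaussian noise.

**Assumption 1 (Feasibility).** For all $h$ and $x$, some action has $g_h(x,a)\le0$.

Let $V^*$ be the optimal value among policies that use only such actions. As in Wei et al. (2024), we measure
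$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\sum_{h=1}^Hg_h(z_h^k)_+ .$$
The regret is a signed sum. The violation allows no cancellation.

### 2.1 Linear Action Values and Kernel Costs

**Assumption 2 (Realizability).** A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ and a bound $B\ge1$ are known. For every policy $\pi$ and step $h$, there is $\theta_h^\pi$ with $\|\theta_h^\pi\|\le B$ and $Q_h^\pi=\phi^\top\theta_h^\pi$.

**Assumption 3 (Costs).** Each $g_h$ lies in the RKHS of a known kernel with $\mathrm{ker}(z,z)\le1$. We know a number $\gamma\ge\max\{1,\gamma_K,\max_h\|g_h\|_{\rm ker}^2\}$, where
$$\gamma_K=\sup_{z_1,\dots,z_K}\tfrac12\log\det\big(I+[\mathrm{ker}(z_i,z_j)]_{i,j}\big).$$

For linear costs with parameter norm at most $\sqrt d$, one can take $\gamma=O(d\log(2K))$. Given a failure probability $p\in(0,1)$, we set
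$$D=d+\gamma,\qquad M=dD,\qquad \iota=\log(8dHKB/p),\qquad\varepsilon_0=1/(HK).$$
The letter $C$ denotes an absolute constant that may change between lines. The constants $C_1,\dots,C_4\ge1$ are absolute, and are chosen sufficiently large in this order.

## 3 Algorithm

CAVE (**C**alibrated **A**ggressive **V**alue **E**limination) consists of at most two runs of one procedure. A run has a penalty $Z>0$, an inflation factor $\lambda\in[0,1/H]$ and a noise budget $v\ge MDH^2\iota$.

**Optimistic estimates of $g$.** Let $\hat g_h^k$ and $\mathrm{sd}_h^k$ be the kernel ridge mean and standard deviation, with regularizer $1$, computed from step $h$ of all episodes before $k$. With $\beta=\sqrt\gamma+\sqrt{2\gamma+2\log(4H/p)}$, define
$$\underline g_h^k=\hat g_h^k-\beta\,\mathrm{sd}_h^k-10\gamma/\sqrt K,\qquad \bar g_h^k=\hat g_h^k+\beta\,\mathrm{sd}_h^k,\qquad e_h^k=(\bar g_h^k-\underline g_h^k)(z_h^k).$$

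**Lemma 1.** There is a known finite class $\mathcal G$ with $\log|\mathcal G|\le C\gamma\iota$ that has the following properties.

1. Every $u\in\mathcal G$ satisfies $\min_au(x,a)\le0$ for all $x$.
2. There are fixed $u_h^\circ\in\mathcal G$ with $u_h^\circ\le g_h$ such that, with probability at least $1-p/4$, we have $\underline g_h^k\le u_h^\circ\le g_h\le\bar g_h^k$ for all $k,h$.

Moreover, $\sum_{k,h}e_h^k\le CH\gamma\sqrt{K\iota}$.

**Hypotheses.** A penalized reward need not have linear action values. We therefore express the penalty through randomization. For $\theta\in\mathbb R^d$ and $u\in\mathcal G$, let $\sigma_{\theta,u}(\cdot|x)$ be a distribution $\sigma$ on $\mathcal A$ that minimizes $\mathbb E_{a\sim\sigma}u(x,a)_+$ subject to
$$\mathbb E_{a\sim\sigma}\,\phi(x,a)^\top\theta=\max_a\big\{\phi(x,a)^\top\theta-Zu(x,a)_+\big\}.\tag{1}$$
Some action has $u\le0$, so the right side lies between the smallest and largest values of $\phi(x,\cdot)^\top\theta$. Hence (1) is feasible. All ties in this paper are broken lexicographically.

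Let $\Theta$ be an $\varepsilon_0$-net of minimal size for the ball of radius $B$. The set of decision rules $\Sigma=\{\sigma_{\theta,u}:\theta\in\Theta,u\in\mathcal G\}$ has $\log|\Sigma|\le CD\iota$.

A *hypothesis* is a tuple $f=(\theta_h,\tilde\theta_h,u_h)_{h\le H}$ with
$$\tilde\theta_h\in\Theta,\quad u_h\in\mathcal G,\quad\|\theta_h\|\le B,\quad\|\theta_h-\tilde\theta_h\|\le\varepsilon_0,\quad 0\le\phi^\top\theta_h\le H\text{ everywhere}.$$
It defines
$$Q_{f,h}=\phi^\top\theta_h,\qquad\sigma_{f,h}=\sigma_{\tilde\theta_h,u_h},\qquad V_{f,h}(x)=\mathbb E_{a\sim\sigma_{f,h}(\cdot|x)}Q_{f,h}(x,a).$$
We put $\theta_{H+1}=0$ and let $\sigma_{f,H+1}$ be one fixed rule in $\Sigma$. The Bellman residual of $f$ is
$$\mathcal E_h^k(f)=Q_{f,h}(z_h^k)-r_h(z_h^k)-V_{f,h+1}(x_{h+1}^k),\qquad|\mathcal E_h^k(f)|\le2H.$$

**Action selection.** A run keeps nested compact sets $\mathcal C_k$ of hypotheses. Let $\bar Q_h^k$ and $\underline Q_h^k$ be the pointwise maximum and minimum of $Q_{f,h}$ over $\mathcal C_k$. The learner plays
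$$a_h^k\in\arg\max_a\ \Big[\bar Q_h^k+\lambda\big(\bar Q_h^k-\underline Q_h^k\big)-Z\big(\underline g_h^k\big)_+\Big](x_h^k,a).\tag{2}$$
The inflation term forces uncertain, nearly optimal actions to be tried. Write $\chi_h^k=Z\,\underline g_h^k(z_h^k)_+$ for the penalty charged. Let $f_h^{k,+},f_h^{k,-}\in\mathcal C_k$ attain $\bar Q_h^k(z_h^k)$ and $\underline Q_h^k(z_h^k)$, respectively.

**Tests.** Each step $h$ has a *monitor*, which receives one sample $(z,r,x')$ per episode. Define vectors in $\mathbb R^{d+1}$ by
$$y(\sigma)=\big(r,\ \mathbb E_{a\sim\sigma(\cdot|x')}\phi(x',a)\big),\qquad\vartheta_f=(1,\theta_{h+1}).$$
Then $r+V_{f,h+1}(x')=\langle y(\sigma_{f,h+1}),\vartheta_f\rangle$.

For each scale $\rho\in\Gamma=\{2^{-j}:3\le j\le3+\lceil\log_2K\rceil\}$, the monitor keeps a weighted regression on its stored samples:
$$\Lambda_\rho=\rho B^{-2}I+\sum_i\omega_{i,\rho}\phi_i\phi_i^\top,\qquad W_\rho(\sigma)=\Lambda_\rho^{-1}\sum_i\omega_{i,\rho}\phi_iy_i(\sigma)^\top .$$
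It also keeps a counter and two $(d+1)\times(d+1)$ matrices $N^+$ and $N^-$. Initially there are no samples, the counter is $0$, and $N^\pm=I/(2+2B)$. A hypothesis passes the monitor if
$$\|\theta_h-W_\rho(\sigma_{f,h+1})\vartheta_f\|_{\Lambda_\rho}^2\le C_1\rho v\iota\quad\text{for all }\rho\in\Gamma,\tag{T1}$$
$$\|N^+\vartheta_f\|\le1\quad\text{and}\quad\|N^-\vartheta_f\|\le1.\tag{T2}$$
Every hypothesis passes a freshly initialized monitor. Test (T1) compares a hypothesis with its regression backup. Test (T2) excludes parameter directions in which the regression has made systematic prediction errors.

Put $\alpha=(C_2v\iota^3)^{-1/2}$, where $C_2\ge\max\{C_1,64\}$. After episode $k$, the monitor processes its sample, with $\phi=\phi(z_h^k)$, in three stages.

1. Call the sample *new at scale $\rho$* if $\|\phi\|^2_{\Lambda_\rho^{-1}}>\rho$. If it is new at every scale, call it *skipped* and go to stage 2. Otherwise, its *scale* is the smallest $\rho$ at which it is not new. Using this $\rho$, for each sign take $f=f_h^{k,\pm}$ and $\sigma=\sigma_{f,h+1}$, and set
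$$\psi=\pm\big(W_\rho(\sigma)^\top\phi-y(\sigma)\big),\qquad\nu=N^\pm\vartheta_f,\qquad N^\pm\leftarrow(I-\rho\nu\nu^\top)N^\pm+\alpha\nu\psi^\top.\tag{3}$$
2. At every scale, store the sample with weight $\min\{1,\rho/\|\phi\|^2_{\Lambda_\rho^{-1}}\}$.
3. Add $c_h^k=(\bar{\mathcal E}_h^k)^2+M(\Delta_h^k)^2$ to the counter, where
$$\bar{\mathcal E}_h^k=\max_{f\in\mathcal C_k}|\mathcal E_h^k(f)|,\qquad\Delta_h^k=\max_{f,f'\in\mathcal C_k}\big|\mathbb E_{a\sim\sigma_{f,h+1}(\cdot|x')}Q_{f',h+1}(x',a)-V_{f',h+1}(x')\big|.$$
If the counter is now at least $v$, reinitialize this monitor.

The samples between two initializations form a *block*. Note that $\Delta_h^k\le H$ and $c_h^k\le5MH^2$.

> **Algorithm 1: CAVE**
>
> Let $\kappa=C_3d\iota^{7/2}$ and $L=6\kappa H^2\sqrt{MK}$.
>
> **Run$(Z,\lambda,v)$.** Start with all hypotheses and fresh monitors. In each episode $k$:
> 1. Obtain $\mathcal C_k$ from the previous set by keeping the hypotheses that, for every $h$, satisfy $\underline g_h^k\le u_h\le\bar g_h^k$ and pass (T1) and (T2). If none is left, act arbitrarily from now on.
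> 2. Play the episode using (2).
> 3. Update the monitors and the cost estimates.
>
> **Phase I.** Run with $Z=dH\sqrt M/\gamma$, $\lambda=(MH^3)^{-1/2}$ and $v=HK+C_4\kappa^2M^3H^7$. Stop after the first episode at whose end $\sum\chi_h^k\ge L$.
>
> **Phase II.** If episodes remain, run with $Z=HK$, $\lambda=0$ and $v=MH^2(K+D\iota)$.

## 4 Main Results

### 4.1 Performance Guarantee

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-p$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le C\Big(d\sqrt{H^3K}\,\iota^{7/2}+d^4(d+\gamma)^2H^5\iota^7\Big),\qquad\mathrm{Violation}(K)\le CH\gamma\sqrt K\,\iota^{7/2}.$$

The bounds do not depend on $|\mathcal S|$ or $|\mathcal A|$, and they depend on $B$ only logarithmically. Two special cases are of particular interest.

- **Linear costs.** The regret is $\tilde O(d\sqrt{H^3K}+d^6H^5)$ and the violation is $\tilde O(dH\sqrt K)$.
- **No constraints.** Take the zero kernel and $\gamma=1$. With i.i.d. initial states, Azuma's inequality shows that a policy drawn uniformly from $\pi^1,\dots,\pi^K$ is $\varepsilon$-optimal on average after $\tilde O(d^2H^3/\varepsilon^2+d^6H^5/\varepsilon)$ episodes.

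### 4.2 Lower Bound

**Theorem 2.** Let $d\ge3$, $H\ge2$ and $K\ge d^2H$. Consider instances with linear costs that satisfy Assumptions 1–3 with $B=2H\sqrt d$ and cost parameters of norm at most $\sqrt d$. For every algorithm, one such instance has $\mathbb E[\mathrm{Regret}(K)]=\Omega(d\sqrt{H^3K})$, and one has $\mathbb E[\mathrm{Violation}(K)]=\Omega(dH\sqrt K)$.

The regret instance is that of Zhou et al. (2021), and we include its analysis for completeness. The violation bound strengthens the $\Omega(\sqrt{HK})$ of Wei et al. (2024). It also shows that their stated upper bound $\tilde O(H\sqrt{dK})$ must read $\tilde O(dH\sqrt K)$ when costs are observed with noise.

### 4.3 Discussion on Extension to More General MDPs

An MDP is *linear Bellman complete* if $r_h+\mathbb P_h\max_a\phi(\cdot,a)^\top\theta$ is linear in $\phi$ on the states of step $h$, for all $\theta$ and $h$. Without constraints, this suffices for polynomial regret (Zanette et al. 2020). With constraints it does not.

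**Proposition 1.** Let $d=2$, $|\mathcal A|=3$ and $K\le3^{H-1}/2$. Even with known linear costs, for every algorithm:

1. some linear Bellman complete MDP satisfying Assumption 1 has $\mathbb E[\mathrm{Regret}(K)+\mathrm{Violation}(K)]\ge K/4$;
2. some MDP that satisfies Assumption 2 and has a safe policy has $\mathbb E[\mathrm{Violation}(K)]\ge K/2$.

*Proof.* Let the first $H-1$ steps form a ternary tree with reward $0$ and cost $-1$. One uniformly random action sequence leads to a good final state, and all others lead to a bad one. With probability at least $1/2$, the learner never reaches the good state.

For the first claim, give the three actions rewards $(0,\frac12,1)$ at the good state and $(0,0,1)$ at the bad state. Put $\phi=(r,1)/\sqrt2$ and $g=2r-1$. Within each step, $\max_a\phi^\top\theta$ does not depend on the state, so the MDP is Bellman complete. The safe optimum is $1/2$. Realized regret plus violation is nonnegative in every episode, and equals $1/2$ in episodes that end at the bad state.

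For the second claim, let all rewards vanish. Put $g=1$ at the bad state, $g=-1$ elsewhere, and $\phi=(g,1)/\sqrt2$. ∎

### 4.4 Proof of Theorem 1

By (1) and $\|\theta_h-\tilde\theta_h\|\le\varepsilon_0$, every hypothesis satisfies
$$\Big|V_{f,h}(x)-\max_a\{Q_{f,h}(x,a)-Zu_h(x,a)_+\}\Big|\le2\varepsilon_0.\tag{4}$$

**The comparator.** For each run, we define a hypothesis $f^\circ$ backward in $h$. Given the rules $\sigma^\circ_{h+1},\dots,\sigma^\circ_H$, let $\theta_h^\circ$ be the parameter from Assumption 2 of the policy that follows them. Let $\tilde\theta_h^\circ$ be a nearest point of $\Theta$, take $u_h^\circ$ from Lemma 1, and put $\sigma_h^\circ=\sigma_{\tilde\theta_h^\circ,u_h^\circ}$.

The functions $Q^\circ,V^\circ$ of $f^\circ$ are the exact values of the policy $(\sigma_h^\circ)_h$. Since $u_h^\circ\le g_h$, safe actions carry no penalty. Backward induction with (4) therefore gives
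$$V_1^\circ\ge V_1^*-2H\varepsilon_0.\tag{5}$$

The next two lemmas are the core of the analysis. They are proved in the appendix.

**Lemma 2 (Survival).** With probability at least $1-p/2$, the event of Lemma 1 holds and, in each run, $f^\circ\in\mathcal C_k$ for every episode $k$.

**Lemma 3 (Calibration).** In a run whose sets $\mathcal C_k$ are nonempty, for every $h$ and each sign,
$$\sum_k\pm\,\mathcal E_h^k(f_h^{k,\pm})\le\mathcal R_h:=\kappa\Big(\sqrt v+\frac1{\sqrt v}\sum_kc_h^k\Big).$$

From now on we work on the event of Lemma 2. Define
$$w_h^k=(\bar Q_h^k-\underline Q_h^k)(z_h^k),\qquad m_h^k=Ze_h^k+4\varepsilon_0,\qquad s_h^k=w_h^k+m_h^k+\chi_h^k .$$
All these quantities are zero at step $H+1$. Bold letters $\mathbf w,\mathbf m,\boldsymbol\chi,\mathbf s,\mathbf c$ denote totals over all steps and episodes of a run. Let
$$\mathcal R=\sum_h\mathcal R_h=\kappa\big(H\sqrt v+\mathbf c/\sqrt v\big).$$

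**Lemma 4 (One step).** Fix $k,h$ and omit these indices, so that $z=(x,a_h^k)$ is the pair played. For all $f,f'\in\mathcal C_k$,
$$Q_f(z)-\chi-m+2\varepsilon_0\le V_f(x)\le\bar Q(z)+\lambda w-\chi+2\varepsilon_0.\tag{6}$$
In particular, $|V_f(x)-V_{f'}(x)|\le(1+\lambda)w+m$ and $|V_f(x)-Q_f(z)|\le2s$. If $\lambda>0$, then also
$$\big|\mathbb E_{a\sim\sigma_f(\cdot|x)}Q_{f'}(x,a)-V_{f'}(x)\big|\le6s/\lambda.\tag{7}$$

We next bound the regret and the charged penalty together.

**Lemma 5.** In each run,
$$\sum_k\Big(V_1^*(x_1^k)-\sum_hr_h(z_h^k)\Big)+\boldsymbol\chi\le\mathcal R+\lambda\mathbf w+4,\tag{8}$$
$$\mathbf w\le3H(2\mathcal R+\mathbf m).\tag{9}$$
In Phase I, outside a further event of probability $p/4$,
$$\mathbf c\le C\big(H^2K+H^2\iota+MH\mathbf s/\lambda\big).\tag{10}$$

*Proof.* We omit $k$. Applying (6) to $f_h^+$ at step $h+1$ gives
$$\bar Q_h(z_h)\le\mathcal E_h(f_h^+)+r_h+\bar Q_{h+1}(z_{h+1})+\lambda w_{h+1}-\chi_{h+1}+2\varepsilon_0.$$
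By (5) and (6),
$$V_1^*(x_1)\le\bar Q_1(z_1)+\lambda w_1-\chi_1+2(H+1)\varepsilon_0.$$
There is no rounding error at step $H+1$, so these errors total $4H\varepsilon_0$ per episode. Telescoping, summing over $k$ and applying Lemma 3 proves (8).

Similarly,
$$w_h\le\mathcal E_h(f_h^+)-\mathcal E_h(f_h^-)+(1+\lambda)w_{h+1}+m_{h+1}.$$
Sum over $k$, apply Lemma 3, and unroll using $(1+\lambda)^H\le3$. This proves (9).

For (10), let $\eta_h=-\mathcal E_h(f^\circ)=V^\circ_{h+1}(x_{h+1})-\mu_h$, where $\mu_h=Q_h^\circ(z_h)-r_h\in[0,H]$. The $\eta_h$ are martingale differences, and
$$\eta_h^2=V_{h+1}^\circ(x_{h+1})^2-\mu_h^2-2\mu_h\eta_h.$$
Lemma 4 gives $|V_h^\circ(x_h)-\mu_h|\le1+2s_h$. Shifting the index in the first term,
$$\sum_h\eta_h^2\le2H\sum_h(1+2s_h)-2\sum_h\mu_h\eta_h.$$
By Lemma 6(a) with $\tau=1/(8H^2)$, with probability at least $1-p/4$,
$$-2\sum_{k,h}\mu_h\eta_h\le\tfrac12\sum_{k,h}\eta_h^2+CH^2\iota.$$
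Hence $\sum_{k,h}\eta_h^2\le4H^2K+8H\mathbf s+CH^2\iota$.

Lemma 4 also gives $0\le\bar{\mathcal E}_h-|\eta_h|\le\min\{2H,\,s_h+2s_{h+1}\}$ and $\Delta_h\le\min\{H,\,6s_{h+1}/\lambda\}$. Therefore
$$c_h\le2\eta_h^2+4H(s_h+2s_{h+1})+6MHs_{h+1}/\lambda,$$
and (10) follows by summation. ∎

A safe action has a nonnegative index in (2), so $\chi_h^k\le2H$ always. In Phase I, the stopping rule and Lemma 1 thus give
$$\boldsymbol\chi\le L+2H^2\le2L,\qquad\mathbf m\le CZH\gamma\sqrt{K\iota}+4\le CL.\tag{11}$$

**Regret.** Consider Phase I. By (9) and (11), $\mathbf s\le CH(\mathcal R+L)$. Substitute this into (10), and use $v\ge HK$ and $v\ge H^2\iota$, to get
$$\mathcal R\le C\kappa H\sqrt v+\frac{C\kappa M^{3/2}H^{7/2}}{\sqrt v}\,(\mathcal R+L).$$
Here $C$ does not depend on $C_4$. For large $C_4$ the fraction is at most $1/2$, so
$$\mathcal R\le C\kappa H\sqrt v+\frac{C\kappa M^{3/2}H^{7/2}L}{\sqrt{HK}}\le C\big(\kappa\sqrt{H^3K}+\kappa^2M^2H^5\big).$$
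Also $\lambda\mathbf w\le6\mathcal R+C\lambda HL$, and $\lambda HL=6\kappa\sqrt{H^3K}$. By (8), the realized regret of Phase I is at most
$$C\big(\kappa\sqrt{H^3K}+\kappa^2M^2H^5\big)-\boldsymbol\chi.\tag{12}$$

In Phase II we have $\lambda=0$ and $\sum_kc_h^k\le5MH^2K\le5v$. By (8), its realized regret is at most
$$6\kappa H\sqrt v+4\le L+6\kappa H^2\sqrt{MD\iota}+4.$$
Phase II takes place only if $\boldsymbol\chi\ge L$ in (12), so the term $L$ cancels. The remaining terms are at most $C\kappa^2M^2H^5$.

By Azuma's inequality, replacing realized returns with $V_1^{\pi^k}(x_1^k)$ costs at most $CH\sqrt{K\iota}$, with probability at least $1-p/4$. Substituting $\kappa$ and $M$ gives the regret bound. The failure probabilities sum to $p$.

**Violation.** At every step, $g_h(z_h^k)_+\le e_h^k+\chi_h^k/Z$. Using (11) in Phase I and $\chi_h^k\le2H$ in Phase II,
$$\mathrm{Violation}(K)\le CH\gamma\sqrt{K\iota}+\frac{2L\gamma}{dH\sqrt M}+2H\le CH\gamma\sqrt K\,\iota^{7/2}.\qquad\blacksquare$$

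## 5 Conclusion

Under linear action values and linear instantaneous constraints, the minimax regret is $\tilde\Theta(d\sqrt{H^3K})$ for large $K$, the minimax hard violation is $\tilde\Theta(dH\sqrt K)$, and one algorithm attains both. Neither nonlinear transitions nor unknown constraints increase the leading order of the regret.

CAVE optimizes over nonconvex sets, and we do not know whether these rates can be reached in polynomial time. We also leave open the optimal additive term, which matters for kernels with large information gain, and the misspecified case.

# Appendix

**Notations.** Within one block of one monitor, $i$ indexes the samples. A stored quantity with index $i$ is its value just before sample $i$ is processed. We write $\rho_i$ for the scale of an unskipped sample. The expectation $\mathbb E_i$ conditions on everything up to and including the choice of $z_i$. Blocks start at stopping times, and all martingale differences are set to zero after a block ends or $\mathcal C_k$ becomes empty.

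## A Auxiliary Lemmas

**Lemma 6.** Let $\ell>0$. Each statement holds for all $n$ simultaneously with probability at least $1-e^{-\ell}$.

(a) If $X_i$ are martingale differences, $\tau>0$ and $|\tau X_i|\le1/2$, then $\sum_{i\le n}X_i\le\tau\sum_{i\le n}X_i^2+\ell/\tau$.

(b) If $Y_i\in[0,b]$ are adapted, then $\sum_{i\le n}\mathbb E_iY_i\le2\sum_{i\le n}Y_i+2b\ell$.

*Proof.* We have $e^{t-t^2}\le1+t$ for $|t|\le1/2$, and $e^{-t}\le1-t/2$ for $t\in[0,1]$. So $\exp\sum(\tau X_i-\tau^2X_i^2)$ and $\exp\sum(\mathbb E_iY_i/(2b)-Y_i/b)$ are supermartingales. Apply Ville's inequality. ∎

The next lemma follows the induction of Dani et al. (2008), in the small-leverage form of Zhao et al. (2023). We also retain the prediction errors.

**Lemma 7.** Let $Y_i=\phi_i^\top\theta+\eta_i$, where $\|\theta\|\le2B$, $\mathbb E_i\eta_i=0$ and $|\eta_i|\le2H$. Let $\hat\theta_i=\Lambda_i^{-1}\sum_{j<i}\omega_j\phi_jY_j$ be the weighted estimate at a scale $\rho$. Fix $\ell\ge1$ and $S\ge16H^2\ell$. With probability at least $1-e^{-\ell}$, every $n\ge0$ with $\sum_{i\le n}\eta_i^2\le S$ satisfies
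$$\|\hat\theta_{n+1}-\theta\|^2_{\Lambda_{n+1}}+\frac12\sum_{i\le n}\omega_i\big(\phi_i^\top(\hat\theta_i-\theta)\big)^2\le36\rho S\ell.$$

*Proof.* Put
$$T_i=\|\hat\theta_i-\theta\|_{\Lambda_i}^2,\qquad b_i=\sqrt{\omega_i}\,\phi_i^\top(\hat\theta_i-\theta),\qquad l_i=\omega_i\|\phi_i\|^2_{\Lambda_i^{-1}}\le\rho.$$
Then $T_1\le4\rho$ and $b_i^2\le\rho T_i$. The Sherman–Morrison formula gives
$$T_{i+1}=T_i+\frac{-b_i^2+2b_i\sqrt{\omega_i}\,\eta_i+l_i\omega_i\eta_i^2}{1+l_i}.$$
Let $T=36\rho S\ell$ and
$$X_i=\frac{b_i\sqrt{\omega_i}\,\eta_i}{(1+l_i)\sqrt{\rho T}}\,\mathbf 1\{T_i\le T\},$$
so that $|X_i|\le|\eta_i|$. Lemma 6(a) with $\tau=\sqrt{\ell/S}$ gives $\sum_{i\le n}X_i\le2\sqrt{S\ell}$ for every $n$ in the statement.

By induction on $n$, all the indicators equal one. The left side of the claim is then at most $4\rho+4\sqrt{\rho TS\ell}+\rho S\le T$. ∎

**Lemma 8.** In every block, at most $Cd\iota$ samples are skipped, and $\sum_i\rho_i\le Cd\iota^2$.

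*Proof.* A sample that is new at scale $\rho$ multiplies $\det\Lambda_\rho$ by $1+\rho$. In total, this determinant grows by a factor of at most $(1+KB^2/\rho)^d$. So at most $Cd\iota/\rho$ samples are new at scale $\rho$.

Taking $\rho=1/8$ proves the first claim. For the second, either $\rho_i=\min\Gamma\le1/K$, or sample $i$ is new at scale $\rho_i/2$. Sum over the $|\Gamma|\le C\iota$ scales. ∎

**Lemma 9.** For every hypothesis, step, state $x$ and action $b$,
$$\mathbb E_{a\sim\sigma_f(\cdot|x)}Zu(x,a)_+\le Zu(x,b)_++\big(V_f(x)-Q_f(x,b)\big)_++2\varepsilon_0.$$

*Proof.* Write $q(a)=\phi(x,a)^\top\tilde\theta$ and $P(a)=Zu(x,a)_+$. Let $a_1$ attain $V=\max_a(q(a)-P(a))$. We exhibit a distribution satisfying (1) whose expected penalty is at most $P(b)+(V-q(b))_+$. The lemma then follows from the minimality of $\sigma_f$ and $\|\theta-\tilde\theta\|\le\varepsilon_0$.

If $q(b)\ge V$, mix $b$ with an action $a_0$ that has $P(a_0)=0$, and hence $q(a_0)\le V$. The expected penalty is at most $P(b)$.

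If $q(b)<V$, mix $b$ and $a_1$ with weights $t$ and $1-t$ such that the mean of $q$ is $V$. Since $q(a_1)=V+P(a_1)$, this means $(1-t)P(a_1)=t(V-q(b))$. The expected penalty is $t\,(P(b)+V-q(b))$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

Let $\varphi$ be the feature map of the kernel. We use the elliptical potential bound $\sum_{k\le K}\mathrm{sd}_k(z_k)^2\le4\gamma_K$, which holds for any sequence of points. With Cauchy–Schwarz, it gives the bound on $\sum e_h^k$.

To construct $\mathcal G$, choose $z_1,\dots,z_K$ greedily, each with posterior variance at least half the current supremum. Let $G=I+\sum_i\varphi(z_i)\otimes\varphi(z_i)$. Since variances decrease as points are added, $\|\varphi(z)\|_{G^{-1}}^2\le8\gamma/K$ for all $z$.

Since $\log\det G\le2\gamma$, the eigenvectors of $G$ with eigenvalue above $2$ span a space of dimension at most $3\gamma$. Cover its ball of radius $\sqrt\gamma$ at scale $\sqrt{\gamma/(K+1)}$, using at most $(1+2\sqrt{K+1})^{3\gamma}$ points.

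As $\|G\|\le K+1$, each $g_h$ is within $\sqrt{3\gamma}$ of a cover point in the $G$-norm. It is therefore within $5\gamma/\sqrt K$ uniformly. Subtract $5\gamma/\sqrt K$ from each cover function, and discard those that fail property 1. The resulting class contains $u_h^\circ$ with
$$g_h-10\gamma/\sqrt K\le u_h^\circ\le g_h.$$

Finally, the self-normalized bound of Abbasi-Yadkori (2012) states that, with probability at least $1-\delta$, for all $k\le K$ and all $z$,
$$|\hat g_h^k(z)-g_h(z)|\le\Big(\|g_h\|_{\rm ker}+\sqrt{2\gamma_K+2\log(1/\delta)}\Big)\mathrm{sd}_h^k(z).$$
Take $\delta=p/(4H)$ and a union bound over $h$. ∎

### B.2 Proof of Lemma 2

Fix a run, a step $h$ and a block index. Write $\vartheta^\circ=(1,\theta_{h+1}^\circ)$, $\sigma^\circ=\sigma^\circ_{h+1}$ and
$$Y_i(\sigma)=\langle y_i(\sigma),\vartheta^\circ\rangle\in[0,H].$$
Apply Assumption 2 to the policy that uses $\sigma\in\Sigma$ at step $h+1$ and the comparator's rules afterward. This gives
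$$\mathbb E_iY_i(\sigma)=\phi_i^\top\theta_\sigma,\qquad\|\theta_\sigma\|\le B,\qquad\theta_{\sigma^\circ}=\theta_h^\circ.$$
Thus the comparator's parameter has a linear backup under the decision rule of *any* hypothesis. Define
$$\eta_i=Y_i(\sigma^\circ)-\phi_i^\top\theta_h^\circ,\qquad\delta_i(\sigma)=Y_i(\sigma)-Y_i(\sigma^\circ),\qquad\zeta_i(\sigma)=\delta_i(\sigma)-\mathbb E_i\delta_i(\sigma).$$
For a fixed sign, let $\sigma_i,\nu_i,\psi_i,N_i$ be the quantities in (3). Put $\xi_i=N_i\vartheta^\circ$ and $t_i=\langle\nu_i,\xi_i\rangle$. For skipped samples, put $t_i=0$ and $\sigma_i=\sigma^\circ$. Both $\sigma_i$ and $t_i$ are determined before $x_i'$ is drawn.

**Concentration events.** Let $\ell_1=C\iota$ and $\ell_2=CD\iota$. We require the following events for both signs.

- **(E1)** Lemma 7 holds for the targets $Y_i(\sigma^\circ)$ at every scale, with $\ell=\ell_1$ and $S=v+16H^2\ell_1\le Cv$.
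- **(E2)** For all $n$, we have $\sum_{i\le n}\zeta_i^2\le6\sum_{i\le n}\delta_i^2+4H^2\ell_2$. We require this for every fixed $\sigma\in\Sigma$ and along the sequence $(\sigma_i)$. It follows from Lemma 6(b) and $\zeta_i^2\le2\delta_i^2+2\mathbb E_i\delta_i^2$.
- **(E3)** Lemma 7 holds for the targets $\delta_i(\sigma)$, for every $\sigma\in\Sigma$ and every scale, with $\ell=\ell_2$ and $S=6v/M+16H^2\ell_2\le Cv/M$.
- **(E4)** Lemma 6(a) holds for $X_i=\mp t_i\mathbf 1\{|t_i|\le1\}(\eta_i+\zeta_i(\sigma_i))$ with $\tau=1/(2\sqrt v)$. Here $|X_i|\le H$.

The upper bounds on $S$ use $v\ge MDH^2\iota$. By a union bound, these events hold for both runs, all steps and all of the at most $K$ blocks, with probability at least $1-p/4$.

On the event of Lemma 1, $f^\circ$ is never removed because of its cost component. We show by induction over episodes that it passes the monitors. Suppose that $f^\circ$ has survived so far, and that the monitor currently stores $n$ samples. Its counter is then below $v$.

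Let $\bar{\mathcal E}_i$ and $\Delta_i$ be the quantities in stage 3 for sample $i$. We have $|\eta_i|\le\bar{\mathcal E}_i$. Because the confidence sets are nested, we also have $|\delta_j(\sigma_i)|\le\Delta_j$ for all $j\le i\le n$. Together with (E2), this gives
$$\sum_{i\le n}\eta_i^2\le v,\qquad\sum_{i\le n}\zeta_i(\sigma_i)^2\le Cv,\qquad\sum_{j<i}\zeta_j(\sigma_i)^2\le\frac{6v}M+4H^2\ell_2\quad(i\le n).\tag{13}$$

**Test (T1).** By (13) and (E1), $\|\theta_h^\circ-W_\rho(\sigma^\circ)\vartheta^\circ\|_{\Lambda_\rho}^2\le C\rho v\iota$ at every scale. So $f^\circ$ passes (T1) when $C_1$ is large.

**Test (T2).** For an unskipped sample,
$$\langle\psi_i,\vartheta^\circ\rangle=\pm(b_i-\epsilon_i),$$
where
$$b_i=\phi_i^\top\big(W_{i,\rho_i}(\sigma_i)\vartheta^\circ-\theta_{\sigma_i}\big),\qquad\epsilon_i=\eta_i+\zeta_i(\sigma_i).$$
The regression is linear in its target. Hence $b_i=b_i'+b_i''$, where $b_i'$ and $b_i''$ are the prediction errors for the targets $Y(\sigma^\circ)$ and $\delta(\sigma_i)$.

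A sample has weight one at its own scale. So (E1) gives $\sum_{i:\rho_i=\rho}(b_i')^2\le C\rho v\iota$ for each $\rho$. By (13), (E3) and Cauchy–Schwarz,
$$(b_i'')^2\le\rho_i\cdot C\rho_i\,(v/M)\,D\iota=C\rho_i^2v\iota/d.$$
Using $|\Gamma|\le C\iota$ and Lemma 8, we conclude that
$$\sum_{i\le n}b_i^2/\rho_i\le Cv\iota^3.\tag{14}$$

By (3),
$$\xi_{i+1}=\xi_i+\nu_i\big(\pm\alpha(b_i-\epsilon_i)-\rho_it_i\big).$$
The selected hypothesis passed (T2), so $\|\nu_i\|\le1$. Expand the square, and use $2\alpha|t_ib_i|\le\rho_it_i^2+\alpha^2b_i^2/\rho_i$ and $3\rho_i\le1$, to obtain
$$\|\xi_{i+1}\|^2\le\|\xi_i\|^2\mp2\alpha t_i\epsilon_i+2\alpha^2b_i^2/\rho_i+3\alpha^2\epsilon_i^2.$$
The induction hypothesis gives $\|\xi_i\|\le1$, and hence $|t_i|\le1$, for $i\le n$. Also $\|\xi_1\|\le1/2$. Summing over $i$ and using (E4), (13) and (14),
$$\|\xi_{n+1}\|^2\le\tfrac14+C\alpha\sqrt v\,\iota+C\alpha^2v\iota^3.$$
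Here $C$ does not depend on $C_2$. The right side is therefore at most $1$ when $C_2$ is large, and $f^\circ$ passes (T2). ∎

### B.3 Proof of Lemma 3

The argument is deterministic. Fix a block and a sign. Let $f_i$ be the selected hypothesis, with step-$h$ parameter $\theta_{h,i}$, next-step rule $\sigma_i$, vector $\vartheta_i$ and residual $\mathcal E_i$. For an unskipped sample,
$$\pm\mathcal E_i=\langle\psi_i,\vartheta_i\rangle\pm\phi_i^\top\big(\theta_{h,i}-W_{i,\rho_i}(\sigma_i)\vartheta_i\big).$$
By (T1), the last term has absolute value at most $\rho_i\sqrt{C_1v\iota}\le\rho_i/\alpha$.

Since $\nu_i=N_i\vartheta_i$, the update (3) can be written as
$$N_{i+1}=N_i\big(I+\vartheta_i(\alpha\psi_i-\rho_iN_i^\top\nu_i)^\top\big).$$
The matrix determinant lemma then gives
$$\det N_{i+1}=(1+J_i)\det N_i,\qquad J_i=\alpha\langle\psi_i,\vartheta_i\rangle-\rho_i\|\nu_i\|^2.$$
By (T2), $\|\nu_i\|\le1$, so $|J_i\mp\alpha\mathcal E_i|\le2\rho_i\le1/4$. Also $\alpha|\mathcal E_i|\le2\alpha H\le1/4$. Thus $|J_i|\le1/2$, and
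$$\log(1+J_i)\ge J_i-J_i^2\ge\pm\alpha\mathcal E_i-3\rho_i-2\alpha^2\mathcal E_i^2.\tag{15}$$

We now bound the growth of the determinant. For $j<i$, at scale $\rho_i$,
$$\omega_j|\phi_i^\top\Lambda_i^{-1}\phi_j|\le\|\phi_i\|_{\Lambda_i^{-1}}\sqrt{\omega_j}\,\|\phi_j\|_{\Lambda_i^{-1}}\le1.$$
Since $\|y_j(\sigma)\|\le\sqrt2$, it follows that $\|\psi_i\|\le2K$. The matrix $I-\rho_i\nu_i\nu_i^\top$ is a contraction, so $\|N_i\|\le1+2K^2$ throughout the block. Consequently,
$$\sum_i\log(1+J_i)\le(d+1)\log\big((2+2B)(1+2K^2)\big)\le Cd\iota.$$

The counter rule gives $\sum_i\mathcal E_i^2\le v+4H^2\le5v$. Sum (15) over the unskipped samples, and bound each skipped residual by $2H$. By Lemma 8,
$$\sum_{i\in\text{block}}\pm\mathcal E_i\le Cd\iota^2/\alpha+CHd\iota\le C_3d\iota^{7/2}\sqrt v=\kappa\sqrt v.$$
There are at most $1+\sum_kc_h^k/v$ blocks, which proves the lemma. ∎

### B.4 Proof of Lemma 4

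Let $U=\bar Q(z)+\lambda w-\chi$ be the maximum in (2), and let $u$ be the cost component of $f$. Since $Q_f\le\bar Q$ and $u\ge\underline g$, every action $a$ satisfies
$$Q_f(x,a)-Zu(x,a)_++\lambda(\bar Q-\underline Q)(x,a)\le U.\tag{16}$$
With (4), this gives the upper bound in (6). Since $u\le\bar g$, we have $Zu(z)_+\le\chi+Ze$. With (4), this gives the lower bound.

For (7), average (16) over $\sigma_f$, and apply Lemma 9 with $b$ equal to the action played. Using (6),
$$\lambda\,\mathbb E_{\sigma_f}(\bar Q-\underline Q)\le U-V_f(x)+\chi+Ze+\big(V_f(x)-Q_f(z)\big)_++2\varepsilon_0\le4w+2m+\chi.$$
Therefore
$$|\mathbb E_{\sigma_f}Q_{f'}-V_{f'}(x)|\le\mathbb E_{\sigma_f}(\bar Q-\underline Q)+|V_f(x)-V_{f'}(x)|\le6s/\lambda.\qquad\blacksquare$$

### B.5 Proof of Theorem 2

Let $n=d-2$ and $\mathcal A=\{\pm1\}^n$. Draw $\mu_1,\dots,\mu_H$ independently and uniformly from $\mathcal A$, and let $\mathrm{Ham}$ denote Hamming distance.

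Both parts use Assouad's argument. Suppose that flipping one coordinate of one $\mu_h$ changes the law of the whole interaction by a KL divergence of at most $1/2$. By Pinsker's inequality, any action $a$ computed from the interaction then errs in each coordinate with probability at least $1/4$. Hence
$$\mathbb E\,\mathrm{Ham}(a,\mu_h)\ge n/4.\tag{17}$$

**Regret.** All costs are zero. There is an initial state $o$ with reward $0$ and an absorbing state $\star$ with reward $1$. At step $h$, action $a$ moves from $o$ to $\star$ with probability
$$\frac1{2H}+\Delta\langle\mu_h,a\rangle,\qquad\Delta=\frac1{8\sqrt{HK}},$$
and otherwise stays at $o$. Since $K\ge d^2H$, this probability lies in $[\frac1{4H},\frac3{4H}]$.

Take $\phi(o,a)=(1,a,0)/\sqrt d$ and $\phi(\star,a)=(0,\dots,0,1)$. The transitions and rewards are linear in $\phi$, and Assumption 2 holds with $B=2H\sqrt d$. One flip contributes divergence at most $8H(2\Delta)^2=1/(2K)$ per episode, so (17) applies.

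Under any policy, the state remains $o$ throughout the episode with probability at least $1/4$. Therefore $V_{h+1}^*(\star)-V_{h+1}^*(o)\ge(H-h)/4$. Action $a$ at $o$ thus has suboptimality at least $\Delta(H-h)\,\mathrm{Ham}(a,\mu_h)/2$. The performance difference identity and (17) give
$$\mathbb E\,\mathrm{Regret}(K)\ge K\sum_{h=1}^H\frac14\cdot\frac{\Delta(H-h)}2\cdot\frac n4=\Omega\big(d\sqrt{H^3K}\big).$$

**Violation.** Use only the state $o$, with zero rewards and standard Gaussian cost noise. With $\Delta=1/(2\sqrt K)$, let
$$g_h(o,a)=\Delta\big(n-\langle\mu_h,a\rangle\big)=2\Delta\,\mathrm{Ham}(a,\mu_h).$$
This cost lies in $[0,1]$ and is linear in $\phi$ with parameter norm at most $\sqrt d$. The action $\mu_h$ is safe. One flip contributes divergence $2\Delta^2=1/(2K)$ per episode. By (17),
$$\mathbb E\,\mathrm{Violation}(K)\ge HK\Delta n/2=\Omega\big(dH\sqrt K\big).$$

In each part, some fixed choice of $(\mu_h)$ attains at least the average. ∎
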